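\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{asm}[thm]{Assumption}
\newtheorem{sasm}[thm]{Standing Assumption}
\newtheorem{rem}[thm]{Remark}
\renewcommand{\thethm}{\arabic{section}.\arabic{thm}}

\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cO}{\mathcal O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lip}{\mathrm{Lip}}
\allowdisplaybreaks

\begin{document}
\title{A Sampling Theorem for Krasovskii Passivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kawano, Moreschini, and Cucuzzella asked whether every Krasovskii passive system has a Krasovskii passive discretization. We study this question for the supply rate $\dot u^\top\dot y$ and for smooth systems with a proper storage function. The main result concerns the exact zero-order-hold model. If, at every period below $\delta_0$, some redesigned output makes this model Krasovskii passive with the original storage function, then the output of every undamped motion is band-limited to $2\pi/\delta_0$. The converse holds on compact sets for analytic systems that are lossless or nondegenerately damped. For a Duffing oscillator, no other continuous storage function helps: at every period, each continuous Krasovskii passive output is constant along the oscillations. Among the holds that move monotonically to the next input value within one period, linear interpolation is the only one that works for all systems. Two further results hold on compact sets and for small periods. Every analytic strictly Krasovskii passive system remains so under the zero-order hold after an output correction, and every smooth Krasovskii passive system has a first-order approximate discretization that is Krasovskii passive.
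\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ampling} does not destroy passivity, provided that the output is redesigned. When a passive plant is driven through a zero-order hold (ZOH) and its output is averaged over each period, the sampled model is passive with the same storage function~\cite{SSSF:05,CF:07,MNT:11}. This is true for every plant and every period, and much of digital passivity-based control rests on it.

Krasovskii passivity~\cite{KKS:21}, or $\delta$-passivity~\cite{FS:13}, uses the rate $\dot u$ as the input of the dissipation inequality. With the supply rate $\dot u^\top\dot y$, it yields output consensus under unknown constant disturbances~\cite{KCFS:23}. Kawano, Moreschini, and Cucuzzella~\cite{KMC:23} introduced its discrete-time version and built sampled controllers on it. They verified the property for midpoint discretizations of linear port-Hamiltonian systems and of two microgrids. In their conclusion they asked whether a suitable discretization exists for every Krasovskii passive system. The question matters most for the exact sampled model, since that is the system a digital controller acts on.

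\smallskip
\subsubsection*{Literature review}
The loss of passivity under the ZOH and the ideal sampler is quantified in~\cite{Oishi:10,XOG:18}. Passivity can be recovered by redesigning the output~\cite{SSSF:05,CF:07,MNT:11,MMMN:21} or by generalizing the notion~\cite{MBAP:25}. The effect of the hold on positive realness of linear systems is examined in~\cite{SB:05}. Among recent approximate schemes, the midpoint rule retains shifted passivity of power converters~\cite{MHOLL:25}, and a discrete gradient method retains QSR-dissipativity with a suitably defined discrete output~\cite{KS:26}. These constructions do not settle the question above, because the signal paired with the input increment must now itself be the increment of an output. The closest result is \cite[Theorem~3.10]{KMC:23}, which covers incrementally passive discrete-time systems. We know of no earlier necessary condition, and of no example in which every output redesign fails.

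\smallskip
\subsubsection*{Contributions}
We show that the answer depends on the spectrum of the motions along which nothing is dissipated. For smooth systems with supply rate $\dot u^\top\dot y$ and a proper storage function, we prove the following.
\begin{itemize}
\item If the storage function can be retained under the ZOH at all periods below $\delta_0$, then the undamped outputs have bandwidth at most $2\pi/\delta_0$. For analytic systems that are lossless or nondegenerately damped, this condition is also sufficient on compact sets (Theorem~\ref{thm:main}).
\item For analytic systems whose undamped motions are equilibria, the ZOH model with a corrected output is strictly Krasovskii passive on compact sets for small periods, however degenerate the damping is (Theorem~\ref{thm:strict}).
\item For a Duffing oscillator under the ZOH, no continuous storage function allows a continuous output that varies along the oscillations, at any period. Among one-period monotone holds, only linear interpolation works for all systems (Theorem~\ref{thm:duff} and Corollary~\ref{cor:hold}).
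\item On compact sets, every system has a first-order approximate discretization that is Krasovskii passive (Theorem~\ref{thm:approx}).
\end{itemize}
Thus, on compact sets, the answer to the question of~\cite{KMC:23} is yes if the discretization may be chosen, and no for the exact ZOH model. Two classical ideas enter the proofs: the Riemann--Cantor method for uniqueness of trigonometric series \cite[Ch.~IX]{Zygmund}, and Poincar\'e's use of dense resonances to exclude first integrals \cite[Ch.~V]{Poincare}.

\smallskip
\subsubsection*{Organization}
Section~\ref{sec:pre} presents a motivating example and the definitions. Section~\ref{sec:zoh} treats the ZOH with the original storage function. Section~\ref{sec:hold} allows other storage functions and other holds, and Section~\ref{sec:approx} turns to approximate models. Sections~\ref{sec:ex} and~\ref{sec:con} contain examples and conclusions. The longer proofs are collected in the Appendices.

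\smallskip
\subsubsection*{Notation}
Smooth means $C^\infty$, and analytic means real analytic. Gradients are columns, $|\cdot|$ is the Euclidean norm, and $B^+:=(B^\top B)^{-1}B^\top$. The $j$th Kronecker power of $v$ is $v^{\otimes j}$. The sum of the supremum norm and the Lipschitz constant of $g$ is $\|g\|_\Lip$. The \emph{spectrum} of a bounded function on $\bR$ is the support of its distributional Fourier transform, in angular frequency. Positive constants $c$ and $C$ may change from line to line.

\section{Motivation and Review of Krasovskii Passivity}\label{sec:pre}
\subsection{Motivation}
Attach a unit mass, through a hardening spring, to a base whose position $u$ is the input. With $r:=q-u$, this gives the Duffing oscillator
\begin{align}\label{eq:duff}
\dot q=p,\qquad \dot p=-r-r^3,\qquad y=p.
\end{align}
Its energy
\begin{align}\label{eq:duffS}
S=\tfrac12p^2+\tfrac12r^2+\tfrac14r^4
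\end{align}
satisfies $\dot S=\dot u\,\dot y$, so the system is Krasovskii passive.

Under a ZOH, the energy changes only when $u$ jumps. A small jump $a$ changes it by about $a\dot y$, where $\dot y$ is taken at the instant of the jump. The discrete supply, on the other hand, is $a$ times a difference quotient of the sampled output. Hence the samples of $\dot y$ would have to be the difference quotients of a bounded signal. This fails whenever a harmonic of $\dot y$ is aliased to frequency zero. We will see that this is the only obstruction for a large class of systems, and that for~\eqref{eq:duff} it cannot be avoided by changing the storage function.

\subsection{Continuous-time Systems}
Consider
\begin{align}\label{eq:sys}
\dot x=f(x,u),\qquad y=h(x),
\end{align}
where $x\in\bR^n$, $u,y\in\bR^m$, and $\xi:=(x,u)$ ranges over an open set $\Omega$. Let $\Phi_t$ be the flow of $(f,0)$ on $\Omega$, which describes the motion under constant input. Let $Lg:=(\partial g/\partial x)f$ be the derivative along this flow.

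\begin{defn}
The system~\eqref{eq:sys} is \emph{Krasovskii passive} with storage function $S:\Omega\to[0,\infty)$ if $\dot S\le\dot u^\top\dot y$ for all $\xi\in\Omega$ and $\dot u\in\bR^m$. Equivalently,
\begin{align}\label{eq:KP}
W:=-LS\ge0,\qquad \nabla_uS=z:=Lh .
\end{align}
It is \emph{strictly} Krasovskii passive if $W(\xi)=0$ implies $f(\xi)=0$, and \emph{lossless} if $W\equiv0$.
\end{defn}

This is \cite[Definition~2.2]{KMC:23} with the Krasovskii passive output $\dot y$. The normalization of $S$ at an equilibrium is not needed here.

\begin{sasm}\label{sasm}
The functions $f,h,S$ are smooth and satisfy~\eqref{eq:KP}. There are an open set $U\subset\bR^m$ and $\bar s\in(0,\infty]$ such that $u\in U$ and $S<\bar s$ on $\Omega$, and
\begin{align*}
K=\{(x,u)\in\Omega:\ u\in U_0,\ S(x,u)\le s\}
\end{align*}
is compact for every compact $U_0\subset U$ and every $s<\bar s$.
\end{sasm}

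We then say that $S$ is \emph{proper}, and we call the sets $K$ \emph{cells}. A cell is positively invariant under any flow that fixes $u$ and does not increase $S$. Every compact subset of $\Omega$ lies in the interior of a cell. The system is called \emph{analytic} if $f,h,S$ are analytic.

Differentiating $LS=-W$ with respect to $u$ gives an identity that will be used twice:
\begin{align}\label{eq:Lz}
Lz=-\nabla_uW-(\partial f/\partial u)^\top\nabla_xS .
\end{align}

\subsection{Discrete-time Models}
A model with period $\delta>0$ assigns to $\xi=(x,u)$ and an input increment $a\in\bR^m$ a successor $\xi^+=(x^+,u+a)$. The exact \emph{ZOH model} is
\begin{align}\label{eq:zoh}
\xi^+=\Phi_\delta(\xi)+(0,a).
\end{align}

\begin{defn}\label{def:dKP}
A model is \emph{Krasovskii passive on} $\cO\subset\Omega$, with storage function $\hat S:\cO\to[0,\infty)$ and output $H:\cO\to\bR^m$, if both functions are continuous and
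\begin{align}\label{eq:dKP}
\hat S(\xi^+)-\hat S(\xi)\le\frac1\delta\,a^\top\big(H(\xi^+)-H(\xi)\big)
\end{align}
whenever $\xi,\xi^+\in\cO$.
\end{defn}

Write $\Delta_\delta$ for the forward difference quotient and put $y_k=H(x_k,u_k)$. Then~\eqref{eq:dKP} reads $\Delta_\delta\hat S\le(\Delta_\delta u_k)^\top\Delta_\delta y_k$, which is the property in \cite[Section~III-D]{KMC:23}. Under the ZOH, the outputs allowed include point samples, midpoint values, averages over $[k\delta,(k+1)\delta]$, and all model-based corrections of these.

\begin{rem}
If the signal paired with $a$ need not be an increment, the ZOH causes no difficulty. The average of $\nabla_uS$ over the jump in~\eqref{eq:zoh} is such a signal, as long as the jump stays in $\Omega$. The increment form is the one required for strict Krasovskii passivity and for output consensus in~\cite{KMC:23}.
\end{rem}

\section{Krasovskii Passivity under the Zero-order Hold}\label{sec:zoh}
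This section determines when the storage function $S$ can be retained under the ZOH. We first reduce the construction of outputs to a single estimate.

\subsection{Output Redesign}
Let $K$ be a cell. Let $F:K\to K$ fix $u$ and satisfy $D:=S-S\circ F\ge0$. For $G:K\to\bR^m$, define the residual
\begin{align}\label{eq:R}
R[G]:=z\circ F-\frac{G\circ F-G}{\delta}.
\end{align}
By smoothness and compactness, there is $c_0\ge0$ with
\begin{align}\label{eq:c0}
S(x,u+a)\le S(x,u)+a^\top z(x,u)+c_0|a|^2
\end{align}
whenever both points belong to $K$.

\begin{lem}\label{lem:crit}
Suppose that $G$ is continuous and that, on $K$,
\begin{align*}
|G(x,u')-G(x,u)|\le c_1\delta|u'-u|,\qquad |R[G]|^2\le c_2D .
\end{align*}
Let $\kappa\ge c_0+c_1+c_2/2+1$ and $H:=G+\kappa\delta u$. Then the model $\xi^+=F(\xi)+(0,a)$ satisfies
\begin{align}\label{eq:strong}
S(\xi^+)-S(\xi)\le{}&-\tfrac12D(\xi)-|a|^2\nonumber\\
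&+\tfrac1\delta a^\top\big(H(\xi^+)-H(\xi)\big)
\end{align}
whenever $\xi,\xi^+\in K$.
\end{lem}
\begin{proof}
Let $\xi'=F(\xi)$. By~\eqref{eq:c0}, the left side of~\eqref{eq:strong} is at most $-D(\xi)+a^\top z(\xi')+c_0|a|^2$. Splitting $G(\xi^+)-G(\xi)$ at $\xi'$ shows that the last term of~\eqref{eq:strong} is at least
\begin{align*}
(\kappa-c_1)|a|^2+a^\top z(\xi')-|a|\,|R[G](\xi)| .
\end{align*}
The claim follows from $|a|\,|R[G]|\le D/2+c_2|a|^2/2$.
\end{proof}

In the rest of this section, $F=\Phi_\delta$ and $D=D_\delta:=S-S\circ\Phi_\delta=\int_0^\delta W\circ\Phi_t\,dt$.

\subsection{Main Result}
\begin{defn}
A period $\delta$ is \emph{admissible} if, on every cell, the ZOH model is Krasovskii passive with the storage function $S$ and some output.

The \emph{undamped set} $\cZ$ consists of the points $\xi\in\Omega$ for which $\Phi_t(\xi)$ exists for all $t\in\bR$ and $S(\Phi_t(\xi))$ is constant. The \emph{undamped bandwidth} $\Lambda\in[0,\infty]$ is the least number such that $t\mapsto h(\Phi_t(\xi))$ has its spectrum in $[-\Lambda,\Lambda]$ for all $\xi\in\cZ$.
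\end{defn}

An undamped motion stays in a cell, so its output is bounded. The set $\cZ$ is invariant and closed in $\Omega$. For sufficiency we use the following condition.

\begin{asm}[Nondegenerate damping]\label{asm:nd}
The system is analytic, and $\cZ$ is an embedded analytic submanifold of $\Omega$. For every cell $K$ there are $c,M>0$ such that
\begin{align*}
D_\delta(\xi)\ge c\,\delta^M\dist(\xi,\cZ)^2,\qquad \xi\in K,\quad 0<\delta\le1 .
\end{align*}
\end{asm}

Every analytic lossless system satisfies this assumption, because then $\cZ=\Omega$.

\begin{thm}[Sampling theorem]\label{thm:main}
The following statements hold.
\begin{itemize}
\item[(a)] If every $\delta\in(0,\delta_0)$ is admissible, then $\Lambda\le2\pi/\delta_0$. If $\Lambda=\infty$, the inadmissible periods are dense in $(0,\infty)$.
\item[(b)] Suppose that Assumption~\ref{asm:nd} holds and that $\bar\delta>0$ satisfies $\Lambda\bar\delta<2\pi$. For every cell $K$ there is $C$ with the following property. For each $\delta\in(0,\bar\delta]$, the ZOH model satisfies~\eqref{eq:strong} on $K$ with a Lipschitz output $H$ such that $|H-h|\le C\delta$.
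\end{itemize}
Consequently, under Assumption~\ref{asm:nd}, all periods below $\delta_0$ are admissible if and only if $\Lambda\delta_0\le2\pi$.
\end{thm}
\begin{proof}
See Appendices~\ref{app:nec} and~\ref{app:suf}.
\end{proof}

The threshold compares the bandwidth with the sampling frequency $2\pi/\delta$, which is twice the Nyquist frequency. Part~(a) needs no analyticity, periodicity, or recurrence. It also allows the outputs to be arbitrarily large and to depend on $\delta$ in any way.

\begin{rem}\label{rem:formal}
Let
\begin{align}\label{eq:beta}
\beta(s):=\frac{s}{1-e^{-s}}=\sum_{j\ge0}b_js^j,\qquad G_N:=\sum_{j=0}^Nb_j\delta^jL^jh .
\end{align}
Since $(e^s-1)\beta(s)=se^s$, Taylor expansion in $\delta$ gives
\begin{align}\label{eq:formal}
\|R[G_N]\|_\Lip=O(\delta^{N+1})
\end{align}
on every cell, for every smooth system. By the proof of Lemma~\ref{lem:crit}, \eqref{eq:dKP} can therefore always be met up to an additive error $O(\delta^{2N+2})$, for any $N$. The obstruction in part~(a) is thus invisible to finite-order expansions in the sampling period.
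\end{rem}

\subsection{Systems without Undamped Oscillations}
When $\cZ$ consists of equilibria, nondegeneracy can be dropped. This case includes all strictly Krasovskii passive systems.

\begin{thm}\label{thm:strict}
Suppose that the system is analytic and that $f=0$ on $\cZ$. For every cell $K$ there are $\bar\delta,C>0$ such that, for each $\delta\in(0,\bar\delta]$, the ZOH model satisfies~\eqref{eq:strong} on $K$ with a smooth output $H$ such that $|H-h|\le C\delta$. Moreover, $D_\delta(\xi)=0$ only if $f(\xi)=0$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:strict}.
\end{proof}

The dissipation in~\eqref{eq:strong} then vanishes only if $x_k=x_{k+1}=x_{k+2}$. This is the strictness required in \cite[Definition~3.5]{KMC:23}, for an output of the form $H(x_k,u_k)$.

At an equilibrium, the output constructed in the proof equals $h+\kappa\delta u$. Such an offset is undesirable in output consensus. Under quadratic dissipation it can be removed, and analyticity is not needed.

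\begin{prop}\label{prop:unbiased}
Let $f(x,u)=f_0(x)+B(x)u$ with $B$ of full column rank, and let $W\ge c|f|^2$ on a cell $K$. For all sufficiently small $\delta$, the ZOH model satisfies~\eqref{eq:strong} on $K$ with
\begin{align*}
H=h+(c_0+2)\,\delta\,B^+f .
\end{align*}
\end{prop}
\begin{proof}
Put $\kappa=c_0+2$ and $G=h+\kappa\delta B^+f_0$, so that $H=G+\kappa\delta u$ and $c_1=0$. Since $|Lf|\le C|f|$ on $K$, the quantities $|f\circ\Phi_t|$ and $|f|$ are comparable for $0\le t\le1$. Hence $D_\delta\ge c\delta|f|^2$, and $|g\circ\Phi_t-g|\le Ct|f|$ for each smooth $g$. We have
\begin{align*}
R[G]=\frac1\delta\int_0^\delta(z\circ\Phi_\delta-z\circ\Phi_t)\,dt-\kappa(g\circ\Phi_\delta-g)
\end{align*}
with $g=B^+f_0$. Thus $|R[G]|^2\le C\delta^2|f|^2\le2D_\delta$ for small $\delta$, and Lemma~\ref{lem:crit} applies with $c_2=2$.
\end{proof}

\section{Arbitrary Storage Functions and General Holds}\label{sec:hold}
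Theorem~\ref{thm:main} keeps the storage function fixed, and a different one can help. For instance, the averaged ZOH model of an incrementally passive plant is incrementally passive, and hence Krasovskii passive by \cite[Theorem~3.10]{KMC:23}. We now show that in general one must change the hold instead.

\subsection{Holds}
A \emph{one-period monotone hold} is specified by a probability measure $\nu$ on $[0,1]$. Given $(x,u)$ and $a$, it applies the input
\begin{align*}
u(t)=u+\nu([0,t/\delta])\,a,\qquad 0\le t<\delta .
\end{align*}
The successor $\xi^+=(x(\delta),u+a)$ is defined when the trajectory exists and stays in $\Omega$. The unit mass at $1$ gives the ZOH. Lebesgue measure gives linear interpolation, which we call the \emph{triangular hold}.

\begin{prop}\label{prop:foh}
With the triangular hold, the sampled model is Krasovskii passive on $\Omega$ for every $\delta>0$, with storage function $S$ and output $h$.
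\end{prop}
\begin{proof}
Integrate $\dot S\le\dot u^\top\dot y$ over one period, during which $\dot u=a/\delta$.
\end{proof}

This is the known averaging argument~\cite{SSSF:05,CF:07}, applied to the system with input $\dot u$. What is new is the converse.

\subsection{Main Result}
\begin{thm}\label{thm:duff}
Consider the oscillator~\eqref{eq:duff} with the energy~\eqref{eq:duffS}. Fix $u_1<u_2$ and $0<E_1<E_2<\infty$, and let
\begin{align*}
\cO:=\{(x,u):\ u_1<u<u_2,\ E_1<S(x,u)<E_2\}.
\end{align*}
\begin{itemize}
\item[(a)] Let $\delta>0$ be arbitrary. If the ZOH model is Krasovskii passive on $\cO$ with some storage function $\hat S$ and output $H$, then $H$ is constant along every orbit of $\Phi_t$ in $\cO$.
\item[(b)] For every one-period monotone hold other than the triangular one, there are $c,\delta_0>0$ with the following property. If $\delta<\delta_0$ and the sampled model is Krasovskii passive on $\cO$ with some $\hat S$ and $H$, then $\sup_{\cO}|H-h|\ge c$.
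\end{itemize}
\end{thm}
\begin{proof}
See Appendix~\ref{app:duff}.
\end{proof}

Only continuity of $\hat S$ and $H$ is assumed. The ranges of energy and input may be arbitrarily narrow, and the proof uses only small increments $a$.

Call a hold \emph{universal} if, for every system satisfying Standing Assumption~\ref{sasm} and every cell, the sampled model is Krasovskii passive on that cell for all small $\delta$, with some storage functions and with outputs that converge uniformly to $h$ as $\delta\to0$. Proposition~\ref{prop:foh} and Theorem~\ref{thm:duff}(b) give the following.

\begin{cor}\label{cor:hold}
A one-period monotone hold is universal if and only if it is the triangular hold.
\end{cor}

\section{Krasovskii Passive Approximate Discretization}\label{sec:approx}
We return to models of the form $x_{k+1}=F_\delta(x_k,u_k)$ used in~\cite{KMC:23}, and no longer require them to be exact. A small amount of numerical damping then suffices for every smooth system.

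\begin{thm}\label{thm:approx}
Let $F$ be the time-$\delta$ map of
\begin{align}\label{eq:damped}
\dot x=f(x,u)-\delta\nabla_xS(x,u),\qquad \dot u=0 .
\end{align}
For every cell $K$ there are $C,\kappa>0$ such that, for all $\delta\in(0,1]$, we have $|F-\Phi_\delta|\le C\delta^2$ on $K$, and the model $\xi^+=F(\xi)+(0,a)$ satisfies~\eqref{eq:strong} on $K$ with $H=h+\kappa\delta u$. If~\eqref{eq:sys} is strictly Krasovskii passive, then $D(\xi)=0$ implies $F(\xi)=\xi$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:approx}.
\end{proof}

Theorems~\ref{thm:duff} and~\ref{thm:approx} both apply to~\eqref{eq:duff}. Hence Krasovskii passivity of a consistent numerical model does not imply the same property for the sampled plant, however small the period.

\section{Examples}\label{sec:ex}
\subsection{Oscillators}
A nonlinear lossless system can have finite bandwidth. With $r=q-u$ and $\rho=r^2+p^2$, let
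\begin{align*}
\dot q=(1+\rho)p,\qquad \dot p=-(1+\rho)r,\qquad y=p .
\end{align*}
The function $S=\rho/2+\rho^2/4$ satisfies~\eqref{eq:KP} with $W=0$. Under constant input, $y$ is a sinusoid of frequency $1+\rho$. On $\Omega=\{\rho<\bar\rho\}$, Theorem~\ref{thm:main} shows that all periods below $\delta_0$ are admissible exactly when $\delta_0\le2\pi/(1+\bar\rho)$.

Next, add the friction term $-\gamma p$ to $\dot p$ in~\eqref{eq:duff}, and take $y=p+\gamma q$. The energy~\eqref{eq:duffS} satisfies~\eqref{eq:KP} with $W=\gamma p^2$. For each $\gamma>0$ the undamped motions are equilibria, so Theorem~\ref{thm:strict} gives a consistent output on each cell for small periods. For $\gamma=0$, Theorem~\ref{thm:duff} excludes such an output.

\subsection{Buck Converter Networks}
The microgrid in \cite[Section~VI-B]{KMC:23} is input-affine with a constant input matrix of full column rank. Its storage function $S$ is a positive definite quadratic form in $f$. Consider an equilibrium at which the load conductance, load power, and voltage of each node satisfy $G_{Li}^*>P_{Li}^*/V_i^2$. Nearby, $W\ge c|f|^2$ and $\partial f/\partial x$ is invertible. Thus $(f,u)$ are local coordinates, and Standing Assumption~\ref{sasm} holds on a neighborhood.

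By Proposition~\ref{prop:unbiased}, the exact ZOH model is strictly Krasovskii passive on the cells of this neighborhood for small $\delta$. The output is the generated current plus $(c_0+2)\delta$ times the inductor voltage just after the input update. At steady state it equals the generated current.

\section{Conclusion}\label{sec:con}
Unlike ordinary passivity, Krasovskii passivity with supply rate $\dot u^\top\dot y$ cannot always be recovered under the ZOH by redesigning the output. Retaining a proper storage function at all small periods requires band-limited undamped outputs. For analytic systems that are lossless or nondegenerately damped, this is also sufficient on compact sets, with the sharp threshold $2\pi/\Lambda$. Linear interpolation of the input removes the obstruction, and no other one-period monotone hold does so for all systems.

Some questions remain. Our positive ZOH results hold on compact sets and use model-based outputs. We have not characterized systems that combine undamped oscillations with degenerate damping. Finally, the results concern the sampled plant, and do not address causal implementation of the implicit controllers in~\cite{KMC:23}.

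\appendices
\section{Proofs for Section~\ref{sec:zoh}}
\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{app:nec}
Suppose that every period in $(\delta_1,\delta_2)$ is admissible, where $0<\delta_1<\delta_2$. We show that, for every integer $j\ge1$, the spectrum of each undamped output avoids
\begin{align*}
J:=(2\pi j/\delta_2,\ 2\pi j/\delta_1).
\end{align*}
Spectra of real signals are symmetric, so this proves both claims. For the first, take $j=1$ and $\delta_2=\delta_0$, and let $\delta_1\to0$. For the second, note that the intervals $J$ overlap for large $j$ and cover a half-line, which forces $\Lambda<\infty$.

Fix $\xi_0\in\cZ$. The closure $X$ of its orbit is a compact invariant subset of $\cZ$. Choose a cell containing $X$ in its interior.

\emph{Step 1: A bounded primitive at each frequency.}
Let $\lambda\in J$ and $\delta=2\pi j/\lambda$, and let $H$ be an output for this period. For $\xi\in X$, we have $S(\Phi_\delta(\xi))=S(\xi)$. So the left side of~\eqref{eq:dKP} equals $a^\top z(\Phi_\delta(\xi))+O(|a|^2)$. Letting $a\to0$ from every direction gives
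\begin{align}\label{eq:cob}
\delta\,z\circ\Phi_\delta=H\circ\Phi_\delta-H\quad\text{on }X.
\end{align}
From now on we work with one component. Define the continuous function
\begin{align*}
G_\lambda:=\frac1\delta\int_0^\delta e^{i\lambda s}\,H\circ\Phi_{-s}\,ds
\end{align*}
on $X$. Write $z(t)$, $H(t)$, $G_\lambda(t)$ for the values at $\Phi_t(\xi_0)$, and put
\begin{align*}
g_\lambda(t):=e^{-i\lambda t}G_\lambda(t)=\frac1\delta\int_{t-\delta}^te^{-i\lambda s}H(s)\,ds .
\end{align*}
This function is bounded. By~\eqref{eq:cob} and $e^{i\lambda\delta}=1$,
\begin{align}\label{eq:prim}
\dot g_\lambda(t)=e^{-i\lambda t}z(t).
\end{align}

\emph{Step 2: The primitive has mean zero for all but countably many $\lambda$.}
For $\mu\in J\setminus\{\lambda\}$, \eqref{eq:prim} gives
\begin{align*}
\frac{d}{dt}\Big(e^{-i\lambda t}G_\mu(t)-g_\lambda(t)\Big)=i(\mu-\lambda)e^{-i\lambda t}G_\mu(t).
\end{align*}
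Hence $\int_0^Te^{-i\lambda t}G_\mu(t)\,dt$ is bounded in $T$, and
\begin{align*}
\limsup_{|T|\to\infty}\Big|\frac1T\int_0^Tg_\lambda\,dt\Big|\le\inf_{\mu\ne\lambda}\ \max_X|G_\lambda-G_\mu| .
\end{align*}
The $\lambda$ for which the right side exceeds a given $\varepsilon>0$ index an $\varepsilon$-separated family in the separable space $C(X)$. There are at most countably many of them. Thus the right side is zero outside a countable set $\cN\subset J$.

\emph{Step 3: Riemann's function.}
Define
\begin{align*}
Q(\lambda):=\int_\bR z(t)\,\frac{(1-i\lambda t)\mathbf 1_{|t|\le1}-e^{-i\lambda t}}{t^2}\,dt .
\end{align*}
This function is continuous, and its second distributional derivative is the Fourier transform of $z$. Let $\psi(s):=2(1-\cos s)/s^2$. Then $\psi$ vanishes at infinity and $\psi'$ is integrable. For $\lambda\in J$ and $\eta>0$, \eqref{eq:prim} and integration by parts give
\begin{align}\label{eq:second}
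&\frac{Q(\lambda+\eta)+Q(\lambda-\eta)-2Q(\lambda)}{\eta^2}\nonumber\\
&\quad=\int_\bR\dot g_\lambda(t)\psi(\eta t)\,dt=-\int_\bR g_\lambda(s/\eta)\psi'(s)\,ds .
\end{align}
For each $\lambda\in J$, this is bounded as $\eta\to0$. For $\lambda\notin\cN$, it tends to zero. Indeed, by Step~2 the integral of $g_\lambda(s/\eta)$ over any fixed bounded interval tends to zero, and $\psi'$ is an $L^1$ limit of step functions.

\emph{Step 4: $Q$ is affine on $J$.}
This step is classical \cite[Ch.~IX]{Zygmund}, and we include the argument. Let $P$ be one of $\pm\operatorname{Re}Q$, $\pm\operatorname{Im}Q$. Suppose that $P$ exceeds its chord somewhere on a compact subinterval of $J$, and subtract that chord from $P$. Fix a small $\varepsilon>0$. For all $b$ near zero, the function $P(\lambda)+\varepsilon\lambda^2+b\lambda$ attains its maximum over the subinterval at an interior point $\lambda_b$.

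At $\lambda_b$, the second difference quotients of $P$ are at most $-2\varepsilon$ for small $\eta$, so $\lambda_b\in\cN$. Both one-sided increments of the maximized function are nonpositive, and their sum is $O(\eta^2)$ by~\eqref{eq:second}. Hence each is $O(\eta^2)$. So $P$ is differentiable at $\lambda_b$, and $b=-P'(\lambda_b)-2\varepsilon\lambda_b$. The map $b\mapsto\lambda_b$ therefore injects an interval into the countable set $\cN$, a contradiction.

All four choices of $P$ are thus convex, so $Q$ is affine on $J$, and the spectrum of $z$ avoids $J$. Since $z=\dot y$ and $0\notin J$, so does the spectrum of $y$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{app:suf}
We use two classical inequalities. By Bernstein's inequality \cite[Ch.~11]{Boas}, a bounded function $y$ with spectrum in $[-\Lambda,\Lambda]$ is entire and satisfies $\sup_\bR|y^{(j)}|\le\Lambda^j\sup_\bR|y|$. By Markov's inequality \cite[Ch.~5]{BE:95}, a polynomial $P$ of degree at most $d$ satisfies $\max|P'|\le d^2\max|P|$, with both maxima over $[-1,1]$.

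Choose $\Lambda'>\Lambda$ with $\Lambda'\bar\delta<2\pi$. Choose cells $K_1,K_2$ with $K\subset\operatorname{int}K_1$ and $K_1\subset\operatorname{int}K_2$. The sets $\cZ_i:=\cZ\cap K_i$ are compact and invariant. The constants below do not depend on $j$ or on $\delta\in(0,\bar\delta]$.

\emph{Step 1: Lipschitz bounds on the undamped set.}
Bernstein's inequality gives
\begin{align}\label{eq:bern}
|L^jh|\le C\Lambda^j\quad\text{on }\cZ_2 .
\end{align}
We claim that
\begin{align}\label{eq:lip}
\|L^jh\|_\Lip\le C\Lambda'^j\quad\text{on }\cZ_1 .
\end{align}
Each point of $\cZ_1$ has a complex neighborhood on which $h\circ\Phi_t$ is holomorphic and bounded for complex $|t|\le\tau$, for some $\tau>0$. Cauchy's estimate gives $|L^jh|\le M_j:=Cj!\tau^{-j}$ there. By rescaling an analytic chart of $\cZ$ centered at the point, we obtain a bi-Lipschitz parametrization $\gamma:[-1,1]^d\to\cZ_2$ that extends holomorphically to the closed polydisc of radius $4$, with values in that neighborhood.

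Let $g(s)$ be a component of $(L^jh)\circ\gamma$, as a function of one coordinate with the others fixed in $[-1,1]$. Its $i$th Taylor coefficient is at most $M_j4^{-i}$ in modulus. So its Taylor polynomial $P$ of degree $j^2$ satisfies
\begin{align*}
|g-P|+|g'-P'|\le M_j2^{-j^2}\quad\text{on }[-1,1].
\end{align*}
Markov's inequality and~\eqref{eq:bern} now give, on $[-1,1]$,
\begin{align*}
|g'|\le(j^4+1)\big(C\Lambda^j+M_j2^{-j^2}\big)\le C\Lambda'^j .
\end{align*}
The images of the open cubes of finitely many such charts cover $\cZ_1$. This proves the Lipschitz bound for all sufficiently close pairs of points. For the remaining pairs it follows from~\eqref{eq:bern}. Hence~\eqref{eq:lip} holds.

\emph{Step 2: An exact solution on the undamped set.}
The series~\eqref{eq:beta} has radius of convergence $2\pi$. Fix an integer $N\ge1$ with $2N\ge M$, where $M$ is the exponent for $K$ in Assumption~\ref{asm:nd}. By~\eqref{eq:lip}, the tail
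\begin{align*}
T:=\sum_{j>N}b_j\delta^jL^jh
\end{align*}
converges on $\cZ_1$, and $\|T\|_\Lip\le C\delta^{N+1}$ there. Extend each component to $\bR^{n+m}$ without increasing its supremum norm or Lipschitz constant. Put $G:=G_N+T$.

On $\cZ_1$, the function $G$ is the full series $\beta(\delta L)h$. There, $(L^jh)\circ\Phi_\delta=\sum_i\delta^iL^{i+j}h/i!$, and the resulting double series for $G\circ\Phi_\delta$ converges absolutely by~\eqref{eq:bern}. The identity $(e^s-1)\beta(s)=se^s$ therefore gives $R[G]=0$ on $\cZ_1$.

\emph{Step 3: The residual off the undamped set.}
The maps $\Phi_\delta:K_1\to K_1$ are uniformly Lipschitz. By~\eqref{eq:formal} and the bound on $T$, we have $\|R[G]\|_\Lip\le C\delta^N$ on $K_1$. Points of $\cZ\setminus\cZ_1$ are bounded away from $K$. It follows that
\begin{align*}
|R[G](\xi)|\le C\delta^N\dist(\xi,\cZ),\qquad \xi\in K.
\end{align*}
Assumption~\ref{asm:nd}, together with $D_\delta\ge D_1$ for $\delta\ge1$, gives $|R[G]|^2\le CD_\delta$ on $K$. Also $\|G-h\|_\Lip\le C\delta$ on $K$, and $h$ does not depend on $u$. Lemma~\ref{lem:crit} thus applies with a constant $\kappa$ independent of $\delta$. \qed

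\subsection{Proof of Theorem~\ref{thm:strict}}\label{app:strict}
\emph{Step 1: The dissipation vanishes to finite order.}
The function $(\xi,\delta)\mapsto D_\delta(\xi)$ is analytic on the open domain of the flow. Suppose that $D_\delta(\xi)=0$ with $\delta\ne0$. Then $S$ is constant on an arc of the orbit of $\xi$, and by analyticity on the whole orbit. The orbit stays in a cell, so it is complete. Hence $\xi\in\cZ$ and $f(\xi)=0$.

We use the {\L}ojasiewicz inequality \cite[Theorem~6.4]{BM:88} in the following form. If $g_1,g_2$ are analytic on an open set and $g_1=0$ implies $g_2=0$, then on each compact subset $|g_2|^N\le C|g_1|$ for some integer $N\ge1$. Taking $g_1=D_\delta$ and $g_2=|\delta f|^2$ gives
\begin{align}\label{eq:loj}
|\delta f|^{2N}\le CD_\delta\quad\text{on }K\times[0,1].
\end{align}

\emph{Step 2: An averaging operator.}
Let $V=\{\xi\in\Omega:u\in U_1,\ S<s_1\}$, with $U_1$ open, be a neighborhood of $K$ that lies in a cell. It is positively invariant. Let $\Psi_t$ be the Jacobian, with respect to $x$, of the $x$-component of $\Phi_t$. Then $f\circ\Phi_t=\Psi_tf$. The matrices
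\begin{align*}
T_j:=\int_0^1\Psi_{s\delta}^{\otimes j}\,ds,\qquad 1\le j\le N,
\end{align*}
equal the identity at $\delta=0$. Choose $\bar\delta\in(0,1]$ so that they are invertible on $V\times[0,\bar\delta]$.

In the ring of smooth functions on $V\times[0,\bar\delta]$, let $\cI$ be the ideal generated by the components of $\delta f$. The elements of $\cI^j$ are the functions $g\,(\delta f)^{\otimes j}$, where $g$ is a smooth row vector. Vector-valued functions are treated componentwise. Define $\cA g:=\int_0^1g\circ\Phi_{s\delta}\,ds$, where composition acts on $\xi$ only. For every smooth $g$,
\begin{align}\label{eq:diff}
g\circ\Phi_{s\delta}-g=\Big(\int_0^s\Big(\frac{\partial g}{\partial x}\circ\Phi_{\sigma\delta}\Big)\Psi_{\sigma\delta}\,d\sigma\Big)\delta f .
\end{align}
Together with $f\circ\Phi_t=\Psi_tf$, this yields
\begin{align}\label{eq:tri}
\cA\big(g\,(\delta f)^{\otimes j}\big)-g\,T_j(\delta f)^{\otimes j}\in\cI^{j+1}.
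\end{align}

\emph{Step 3: Successive correction.}
By~\eqref{eq:diff}, $e_1:=h\circ\Phi_\delta-\cA h$ belongs to $\cI$. Given $e_j=g_j(\delta f)^{\otimes j}$ with $j<N$, set
\begin{align*}
\Gamma_j:=g_jT_j^{-1}(\delta f)^{\otimes j},\qquad e_{j+1}:=e_j-\cA\Gamma_j .
\end{align*}
By~\eqref{eq:tri}, $e_{j+1}\in\cI^{j+1}$. So $G:=h+\sum_{j<N}\Gamma_j$ satisfies
\begin{align*}
h\circ\Phi_\delta-\cA G=e_N\in\cI^N .
\end{align*}
Now $L(h\circ\Phi_\delta)=z\circ\Phi_\delta$ and $L\cA G=(G\circ\Phi_\delta-G)/\delta$, so $R[G]=Le_N$. Since $Lf=(\partial f/\partial x)f$, the operator $L$ maps $\cI^N$ into itself. By~\eqref{eq:loj},
\begin{align*}
|R[G]|^2\le C|\delta f|^{2N}\le CD_\delta\quad\text{on }K.
\end{align*}
Finally, $G-h\in\cI$ gives $\|G-h\|_\Lip\le C\delta$ on $K$. Lemma~\ref{lem:crit} applies with $\kappa$ independent of $\delta$. \qed

\section{Proof of Theorem~\ref{thm:duff}}\label{app:duff}
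We treat both parts together. Let $\nu$ describe the hold, and put $\hat\nu(\tau):=\int e^{i\tau s}\,d\nu(s)$.

\emph{Step 1: Energy and phase.}
Under constant input, the motion of~\eqref{eq:duff} with amplitude $A>0$ is
\begin{align*}
r(t)=A\operatorname{cn}\big(\sqrt{1+A^2}\,t,\varkappa\big),\qquad \varkappa^2=\frac{A^2}{2+2A^2}.
\end{align*}
Its energy is $E=A^2/2+A^4/4$. Its frequency is $\omega=\pi\sqrt{1+A^2}/(2\mathsf K(\varkappa))$, where $\mathsf K$ is the complete elliptic integral of the first kind. The function $\omega(E)$ is analytic and unbounded on $(0,\infty)$, so it is not constant on any interval.

With the phase $\theta=\omega t$ modulo $2\pi$, the triple $(E,\theta,u)$ gives smooth coordinates on $\cO$. In them, $\Phi_t$ adds $\omega(E)t$ to $\theta$. Write $g_\ell(E,u)$ for the coefficient of $e^{i\ell\theta}$ in the Fourier series of $g$. All odd Fourier coefficients of $\operatorname{cn}$ are nonzero \cite[Eq.~22.11.2]{DLMF}. Since $h=\dot r$ and $z=\ddot r$ along these motions,
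\begin{align}\label{eq:odd}
h_\ell\ne0,\qquad z_\ell\ne0\qquad\text{for all odd }\ell .
\end{align}

\emph{Step 2: The effect of a small increment.}
The energy $E^+(\xi,a):=S(\xi^+)$ is smooth in $(\xi,a)$. Along the forced trajectory, evaluate $S(x(t),u)$ with $u$ kept at its initial value. By $LS=0$ and~\eqref{eq:Lz}, its time derivative is
\begin{align*}
-a\,\nu([0,t/\delta])\,\frac{d}{dt}z(\Phi_t(\xi))+O(a^2).
\end{align*}
Replacing $u$ by $u+a$ at time $\delta$ adds $a\,z(\Phi_\delta(\xi))+O(a^2)$. By Fubini's theorem,
\begin{align*}
E^+=E+a\zeta(\xi)+O(a^2),\qquad \zeta:=\int z\circ\Phi_{s\delta}\,d\nu(s).
\end{align*}
Put $w:=(H\circ\Phi_\delta-H)/\delta$. Then
\begin{align}\label{eq:coef}
\zeta_\ell=\hat\nu(\ell\omega\delta)z_\ell,\qquad w_\ell=\frac{e^{i\ell\omega\delta}-1}{\delta}H_\ell .
\end{align}
In part~(a), $\hat\nu(\tau)=e^{i\tau}$ never vanishes. In part~(b), take $\delta_0$ so small that $\omega\delta<\pi$ on $[E_1,E_2]$, which gives $|\hat\nu(\omega\delta)|\ge\cos(\omega\delta/2)>0$. In both cases $\zeta_1\ne0$ everywhere.

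\emph{Step 3: The storage function depends only on $(E,u)$.}
Taking $a=0$ in~\eqref{eq:dKP} gives $\hat S\circ\Phi_\delta\le\hat S$. Consider a circle on which $\omega\delta/2\pi$ is irrational. The forward iterates of a minimizer of $\hat S$ on this circle are dense, so $\hat S$ is constant there. Such circles are dense in $\cO$. By continuity, $\hat S=\varphi(E,u)$ for a continuous function $\varphi$.

For every phase $\theta$, inequality~\eqref{eq:dKP} now gives
\begin{align}\label{eq:phi}
\varphi(E^+,u+a)-\varphi(E,u)\le a\,w(\xi)+o(|a|),
\end{align}
locally uniformly in $\xi$.

\emph{Step 4: The function $\varphi$ is locally Lipschitz.}
Fix $(E_0,u_0)$. Since $\zeta_1\ne0$, there are phases $\theta_1,\theta_2$ at which $\zeta(E_0,\cdot,u_0)$ takes different values. Define
\begin{align*}
P_i^a(E,u):=\big(E^+((E,\theta_i,u),a),\,u+a\big),\qquad i=1,2 .
\end{align*}
At the origin, the map $(a_1,a_2)\mapsto P_2^{a_2}P_1^{a_1}(E_0,u_0)$ has the linearly independent partial derivatives $(\zeta(E_0,\theta_i,u_0),1)$. By the implicit function theorem, any two points $v,v'$ near $(E_0,u_0)$ satisfy $v'=P_2^{a_2}P_1^{a_1}(v)$ with $|a_1|+|a_2|\le C|v'-v|$.

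Inequality~\eqref{eq:phi} holds for every phase, so it applies to both factors. This gives $\varphi(v')-\varphi(v)\le C|v'-v|$. Exchanging $v$ and $v'$ proves the claim.

\emph{Step 5: Resonances.}
By Rademacher's theorem, $\varphi$ is differentiable almost everywhere. At a point of differentiability, \eqref{eq:phi} with both signs of $a$ gives
\begin{align*}
\frac{\partial\varphi}{\partial E}\,\zeta+\frac{\partial\varphi}{\partial u}=w\quad\text{for all }\theta .
\end{align*}
Thus $w_\ell=(\partial\varphi/\partial E)\zeta_\ell$ for $\ell\ne0$. By continuity,
\begin{align}\label{eq:cross}
w_\ell\,\zeta_1=w_1\,\zeta_\ell\quad\text{for all }(E,u)\text{ and all }\ell\ne0 .
\end{align}
Call $E$ \emph{resonant} if $\ell\omega(E)\delta=2\pi j$ for some odd $\ell$ and some integer $j\ge1$ with $\hat\nu(2\pi j)\ne0$. At such an energy, \eqref{eq:odd} and~\eqref{eq:coef} give $w_\ell=0$ and $\zeta_\ell\ne0$. By~\eqref{eq:cross}, $w_1=0$ there.

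\emph{Part (a).}
The numbers $2\pi j/(\ell\delta)$, with $j\ge1$ and $\ell\ge1$ odd, are dense in $(0,\infty)$. As $\omega$ is not constant on any interval, the resonant energies are dense. So $w_1\equiv0$, and~\eqref{eq:cross} gives $w_\ell\equiv0$ for all $\ell\ne0$. For fixed $\ell\ne0$, the factor $e^{i\ell\omega\delta}-1$ vanishes only at isolated energies. By~\eqref{eq:coef} and continuity, $H_\ell\equiv0$. Hence $H$ does not depend on $\theta$.

\emph{Part (b).}
If $\hat\nu(2\pi j)=0$ for all $j\ge1$, then the image of $\nu$ on $\bR/\bZ$ is Lebesgue measure, and so is $\nu$. We can therefore fix $j\ge1$ with $\hat\nu(2\pi j)\ne0$.

As $E$ ranges over $(E_1,E_2)$, the number $2\pi j/(\omega(E)\delta)$ covers an interval whose length is proportional to $1/\delta$. For small $\delta$ this interval contains an odd integer, so a resonant energy exists. There $w_1=0$, and $0<\omega\delta<\pi$ gives $H_1=0$. By~\eqref{eq:odd},
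\begin{align*}
\sup_{\cO}|H-h|\ge\min_{E_1\le E\le E_2}|h_1(E)|>0 ,
\end{align*}
and the right side does not depend on $\delta$. \qed

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}
Along~\eqref{eq:damped}, we have $\dot S=-W-\delta|\nabla_xS|^2$. So $K$ is positively invariant, and
\begin{align*}
D=\int_0^\delta\big(W+\delta|\nabla_xS|^2\big)dt .
\end{align*}
Here and below, integrals are taken along~\eqref{eq:damped}. Gronwall's inequality gives $|F-\Phi_\delta|\le C\delta^2$.

Since $W$ is smooth and nonnegative near $K$, for a fixed small $\varepsilon>0$ we have
\begin{align*}
0\le W\big(\xi-\varepsilon\nabla W(\xi)\big)\le W(\xi)-\tfrac\varepsilon2|\nabla W(\xi)|^2,\quad \xi\in K .
\end{align*}
Thus $|\nabla W|\le C\sqrt W$ on $K$. By~\eqref{eq:Lz}, the derivatives along~\eqref{eq:damped} satisfy
\begin{align*}
|\dot z|\le C\big(\sqrt W+|\nabla_xS|\big),\qquad |\dot h-z|\le C\delta|\nabla_xS| .
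\end{align*}
Since $R[h]=z\circ F-\delta^{-1}\int_0^\delta\dot h\,dt$, it follows that
\begin{align*}
|R[h]|\le C\int_0^\delta\big(\sqrt W+|\nabla_xS|\big)dt .
\end{align*}
By the Cauchy--Schwarz inequality and $\delta\le1$,
\begin{align*}
|R[h]|^2\le C\delta\int_0^\delta\big(W+|\nabla_xS|^2\big)dt\le CD .
\end{align*}
Lemma~\ref{lem:crit} with $G=h$ and $c_1=0$ gives~\eqref{eq:strong}.

Finally, $D(\xi)=0$ forces $W(\xi)=0$ and $\nabla_xS(\xi)=0$. In the strict case, $\xi$ is then an equilibrium of~\eqref{eq:damped}, so $F(\xi)=\xi$. \qed

\end{document}
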